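\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{F_\beta}
\newcommand{\lam}{\lambda_*}
\newcommand{\pmin}{p_{\min}}
\newcommand{\qmin}{q^*_{\min}}
\newcommand{\Int}{\operatorname{int}\Delta(\cY)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Conditional Covariance and Global Convergence of
Blahut--Arimoto Dynamics on Finite Alphabets}
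\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Wang's global convergence theorem for the
Blahut--Arimoto (BA) iteration and flow of rate-distortion theory.
The hypotheses are unchanged: finite alphabets, a strictly positive
source, an interior fixed point $q^*$ with spectral gap $\lam>0$, and
any interior starting point $q_0$.
(i) The error after one BA step is exactly an average of conditional
covariances. By Cauchy--Schwarz, a step therefore multiplies the
distance to $q^*$ in the Fisher--Rao norm by at most $(1-\lam)/m$, where
$m\le1$ is a ratio of partition functions.
(ii) The classical entropy inequality bounds the product of the first
$n$ factors $1/m$ by $e^{A+\sqrt{2An}}$, where
$A=\KL(q^*\|q_0)/\min_xp(x)$.
These two facts prove the theorem, with explicit constants valid from
time zero, without linearising the BA map or locating a basin of
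attraction.
(iii) They also improve the global KL factor from $(1-3\lam/4)^2$ to
$(1-\lam)^2$, at the cost of a larger constant.
(iv) For a fixed problem, the time needed to reach a given small ball
around $q^*$ is $O(1+\KL(q^*\|q_0))$. This order is attained, so the
time cannot be bounded by a multiple of the initial free-energy gap,
as the original proof asserts.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A point on a rate-distortion curve is usually computed by iterating the
Blahut--Arimoto (BA) map $\T$ on reproduction
distributions~\cite{Blahut1972,Arimoto1972}.
Wang~\cite{Wang2026} studied this iteration, together with the flow
$\dot q=\T q-q$, through the smallest eigenvalue $\lam$ of a
\emph{relaxation kernel} attached to an interior fixed point $q^*$.
The global convergence theorem of that paper says that, on finite
alphabets and when $\lam>0$, every interior trajectory satisfies
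\begin{align}
\KL(q^*\|q_n)&\le C(q_0)\,(1-3\lam/4)^{2(n-N_*)}, && n\ge N_*,
\label{eq:W1}\\
\|q(t)-q^*\|_1&\le C_0\,e^{-\lam(t-T_*)/2}\,\|q(T_*)-q^*\|_1, && t\ge T_*.
\label{eq:W2}
\end{align}
In the discrete statement~\cite[App.~A]{Wang2026}, $C(q_0)$ is explicit and
\begin{equation}\label{eq:W3}
N_*\le\Bigl\lceil\frac{2(\F(q_0)-\F(q^*))}{c_1^2\rho^2}\Bigr\rceil ,
\end{equation}
where $\F$ is the free energy and $c_1,\rho>0$ do not depend on $q_0$.
In the continuous statement~\cite[Sec.~VII]{Wang2026}, $T_*$ is finite
and $\|\T q(t)-q(t)\|_1\le\rho$ for all $t\ge T_*$.

The argument in~\cite{Wang2026} has two stages. A dissipation identity
and the inverse function theorem are used to bring the trajectory into a
ball of radius $\rho$, and a Taylor expansion with a controlled
remainder gives contraction inside it. The split is needed because the
gap enters only through the Jacobian at $q^*$.

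The present paper removes the split. The gap controls the nonlinear map
itself, at every interior $q$:
\[
\|\T q-q^*\|_*\le\frac{1-\lam}{m(q)}\,\|q-q^*\|_*,
\qquad m(q)=\min_x\frac{Z_q(x)}{Z_{q^*}(x)} .
\]
Here $Z_q$ is the partition function and $\|\cdot\|_*$ is the
Fisher--Rao norm at $q^*$. Whenever $m(q)$ is noticeably below $1$, the
step uses up a definite amount of $\KL(q^*\|q)$, and only
$\KL(q^*\|q_0)$ is available in total.

\subsection{Main Contributions}

All results assume finite alphabets, a strictly positive source, an
interior fixed point with $\lam>0$, and an interior starting point.

\begin{enumerate}[label=(\roman*)]
\item \textbf{A global one-step inequality} (Section~\ref{sec:onestep}).
The bound above follows from a covariance identity and Cauchy--Schwarz.

\item \textbf{Single-stage global convergence} (Section~\ref{sec:global}).
With $A=\KL(q^*\|q_0)/\min_xp(x)$,
\[
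\|q_n-q^*\|_*\le(1-\lam)^n\,e^{A+\sqrt{2An}}\,\|q_0-q^*\|_*
\qquad(n\ge0),
\]
and similarly for the flow. This gives~\eqref{eq:W1} and~\eqref{eq:W3}
with $N_*=0$, and~\eqref{eq:W2} with explicit $T_*$ and $C_0$.

\item \textbf{Convergence factor and entry time} (Section~\ref{sec:KL}).
Every trajectory has $\KL(q^*\|q_n)=O((1-\lam)^{2n})$. The proof
in~\cite{Wang2026} also reads~\eqref{eq:W3} as a bound on the time of
entry into the ball of radius $\rho$. We show that this reading is false
for $\rho<1$, and that our entry time has the right order in
$\KL(q^*\|q_0)$.
\end{enumerate}

\subsection{Relation to Prior Work}

\paragraph{Classical convergence analysis.}
Telescoping the divergence from the optimiser is Arimoto's
idea~\cite{Arimoto1972}; for rate-distortion see
Boukris~\cite{Boukris1973}, Csisz\'ar~\cite{Csiszar1974}, and Csisz\'ar
and Tusn\'ady~\cite{CT1984}. Lemma~\ref{lem:entropy} is this classical
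inequality. Its continuous form is the usual relative-entropy
computation for replicator equations~\cite{HS1998}.

\paragraph{Linearisation.}
Agmon, Benger, Ordentlich and Tishby~\cite{Agmon2021} computed the
Jacobian of the rate-distortion iteration and identified its asymptotic
rate. The shortest earlier route to~\eqref{eq:W1} that we know first
deduces $q_n\to q^*$ from the entropy inequality, compactness and
uniqueness of the optimiser. It then computes the norm of the Jacobian
and absorbs the remainder. Explicit constants require two further
estimates, one for the radius of the basin and one for the time taken to
reach it. We keep the entropy inequality and replace the other steps by
Lemma~\ref{lem:cov} and a summation. Local arguments of the two-stage
kind go back to~\cite{Arimoto1972} for channel capacity and were
recently applied to coherent information by Han and Li~\cite{HanLi2026}.

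\paragraph{Exponential bounds from the first step.}
For capacity-type iterations, Ramakrishnan et al.~\cite{Ramakrishnan}
obtain such bounds under a global relative-entropy expansion condition,
which He, Saunderson and Fawzi~\cite{HSF} identify as relative strong
convexity. Our hypothesis concerns the single point $q^*$.

\paragraph{Missing information.}
That the Jacobian of an EM map is a normalised conditional covariance is
the missing-information principle~\cite{DLR1977,Louis1982}. Conditional
variances play a similar role in the analysis of Gibbs
samplers~\cite{LWK1994}. Lemma~\ref{lem:cov} is an exact,
non-infinitesimal form of this principle for the BA map. We have not
seen that form, or its combination with the entropy inequality,
elsewhere.

\subsection{Organisation}

Section~\ref{sec:setup} writes the BA map as a conditional expectation.
Section~\ref{sec:onestep} proves the two one-step inequalities, and
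Section~\ref{sec:global} completes the proof of the theorem.
Section~\ref{sec:KL} sharpens the rate and examines the entry time, and
Section~\ref{sec:conclusion} concludes. The Appendix recovers the local
identities of~\cite{Wang2026}, which the convergence proof does not use.

\section{Setup}
\label{sec:setup}

This section recalls the objects of~\cite{Wang2026} and expresses them
in terms of one pair of random variables.

\subsection{BA Operator and BA Flow}

The alphabets $\cX,\cY$ are finite, with $|\cY|\ge2$. We fix a source
distribution $p$ with $\pmin=\min_xp(x)>0$, a distortion
$d:\cX\times\cY\to\R$, and $\beta>0$. Write $\Int$ for the set of
strictly positive distributions on $\cY$. For $q\in\Int$ put
\[
Z_q(x)=\sum_yq(y)e^{-\beta d(x,y)},\qquad
K_q(x,y)=\frac{q(y)e^{-\beta d(x,y)}}{Z_q(x)},\qquad
(\T q)(y)=\sum_xp(x)K_q(x,y).
\]
Given $q_0\in\Int$, the \emph{iteration} is $q_{n+1}=\T q_n$ and the
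\emph{flow} is $\dot q(t)=\T q(t)-q(t)$, $q(0)=q_0$. The flow conserves
mass and satisfies $q(t)\ge e^{-t}q_0$ coordinatewise, so it exists in
$\Int$ for all $t\ge0$. The free energy is
$\F(q)=-\sum_xp(x)\log Z_q(x)$.\footnote{The formula printed
in~\cite[Eq.~(9)]{Wang2026} has the opposite sign and an additional
entropy term. We use the standard free energy, which has the derivative
stated in~\cite[Eq.~(10)]{Wang2026} and used throughout that paper.}

\subsection{Relaxation Kernel and Spectral Gap}

Let $q^*\in\Int$ satisfy $\T q^*=q^*$, and write
$K^*_x=K_{q^*}(x,\cdot)$ and $\qmin=\min_yq^*(y)$. On
$T=\{h\in\R^\cY:\sum_yh(y)=0\}$ we use the Fisher--Rao inner product
$\langle h,k\rangle_*=\sum_yh(y)k(y)/q^*(y)$. Its norm satisfies
\begin{equation}\label{eq:norms}
\|h\|_1\le\|h\|_*\le\|h\|_1/\sqrt{\qmin}.
\end{equation}

\begin{definition}[Relaxation kernel and gap~\cite{Wang2026}]
The relaxation kernel is the self-adjoint operator on $T$ given by
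\[
(\G h)(y)=\sum_{x,y'}p(x)K^*_x(y)K^*_x(y')\,\frac{h(y')}{q^*(y')}.
\]
The spectral gap $\lam$ is its smallest eigenvalue.
\end{definition}

\begin{assumption}[In force throughout]\label{ass}
The alphabets are finite, $p$ is strictly positive, and $q^*\in\Int$ is
a fixed point with $\lam>0$.
\end{assumption}

\subsection{The Equilibrium Pair}

Let $(X,Y)$ have law $p(x)K^*_x(y)$. The fixed-point equation says that
$Y\sim q^*$. Inside expectations, functions on $\cX$ are evaluated at
$X$ and functions on $\cY$ at $Y$.

For $h\in T$ and $f=h/q^*$ we have $\E f=0$, $\|h\|_*^2=\Var f$ and
$\langle h,\G h\rangle_*=\Var\E[f|X]$. Hence
$\Var\E[f|X]\ge\lam\Var f$, and adding a constant to $f$ changes neither
side. By the law of total variance, $\lam\le1$ and
\begin{equation}\label{eq:gap}
\E\Var(f|X)\le(1-\lam)\Var f\qquad\text{for every }f:\cY\to\R .
\end{equation}

To each $q\in\Int$ attach
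\[
u=\frac q{q^*},\qquad u^+=\frac{\T q}{q^*},\qquad
z=\frac{Z_q}{Z_{q^*}},\qquad m(q)=\min_xz(x).
\]
The definitions give $K_q(x,y)=K^*_x(y)\,u(y)/z(x)$. Summing this over
$y$, and then separately over $x$ with weights $p(x)$, yields
\begin{equation}\label{eq:BA}
z=\E[u|X],\qquad u^+=\E[u/z\,|\,Y]=u\,\E[1/z\,|\,Y].
\end{equation}
In particular $\E z=\E u=\E u^+=1$, so $0<m(q)\le1$. Finally, set
\[
\varphi(s)=s-1-\log s\ge0,\qquad
H(q)=\KL(q^*\|q)=-\E\log u=\E\varphi(u),
\]
and note that $\F(q)-\F(q^*)=-\E\log z=\E\varphi(z)\ge0$.

\section{One-Step Contraction and Dissipation}
\label{sec:onestep}

Both lemmas of this section involve the number $m(q)$. The first
measures how much contraction is lost when $m(q)<1$. The second shows
that $H$ must then decrease.

\subsection{The Covariance Inequality}

\begin{lemma}[Contraction up to a factor]\label{lem:cov}
For every $q\in\Int$,
\[
\|\T q-q^*\|_*\le\frac{1-\lam}{m(q)}\,\|q-q^*\|_* .
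\]
\end{lemma}

\begin{proof}
By~\eqref{eq:BA}, every $f:\cY\to\R$ satisfies
\begin{equation}\label{eq:cov}
\E[(u^+-1)f]=\E\Bigl[\frac{(u-z)f}{z}\Bigr]
=\E\Bigl[\frac{\Cov(u,f\,|\,X)}{z}\Bigr].
\end{equation}
Take $f=u^+$. Cauchy--Schwarz and~\eqref{eq:gap} give
\[
\Var u^+\le\frac{\sqrt{\E\Var(u|X)\;\E\Var(u^+|X)}}{m(q)}
\le\frac{1-\lam}{m(q)}\sqrt{\Var u\,\Var u^+}.
\]
This is the claim, since $\Var u=\|q-q^*\|_*^2$ and
$\Var u^+=\|\T q-q^*\|_*^2$.
\end{proof}

\subsection{The Entropy Inequality}

\begin{lemma}[Classical entropy decrease]\label{lem:entropy}
Write $m=m(q)$. For one step from $q\in\Int$, and for the flow as it
passes through $q$, respectively,
\[
H(q)-H(\T q)\ge\pmin\,\varphi(m),\qquad
-\frac{dH}{dt}\ge\pmin\,\frac{(1-m)^2}{m}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:BA}, Jensen's inequality and $\E z=1$,
\begin{align*}
H(q)-H(\T q)&=\E\log\E[1/z\,|\,Y]\ \ge\ -\E\log z=\E\varphi(z),\\
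-\frac{dH}{dt}&=\E\frac{u^+-u}{u}=\E\frac1z-1=\E\frac{(1-z)^2}{z}.
\end{align*}
Each final expression is a sum over $x$ of non-negative terms. Keep one
term with $z(x)=m$.
\end{proof}

\section{Single-Stage Global Convergence}
\label{sec:global}

We now multiply the first inequality along a trajectory and sum the
second. The theorem of~\cite{Wang2026} then follows by converting
constants and norms.

\subsection{The Global Estimate}

\begin{theorem}[Global exponential convergence]\label{thm:main}
Under Assumption~\ref{ass}, let $q_0\in\Int$ and
$A=\KL(q^*\|q_0)/\pmin$. For all $n\ge0$ and $t\ge0$,
\begin{align}
\|q_n-q^*\|_*&\le(1-\lam)^n\,e^{A+\sqrt{2An}}\,\|q_0-q^*\|_*,
\label{eq:main1}\\
\|q(t)-q^*\|_*&\le e^{-\lam t}\,e^{A+\sqrt{At}}\,\|q_0-q^*\|_* .
\label{eq:main2}
\end{align}
\end{theorem}

\begin{proof}
\textit{Iteration.} Put $m_k=m(q_k)$. Since $H\ge0$,
Lemma~\ref{lem:entropy} telescopes to $\sum_k\varphi(m_k)\le A$.
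As $\log(1/m)=\varphi(m)+(1-m)$, Lemma~\ref{lem:cov} gives
\begin{equation}\label{eq:prod1}
\|q_n-q^*\|_*\le(1-\lam)^n
\exp\Bigl(A+\sum_{k<n}(1-m_k)\Bigr)\|q_0-q^*\|_* .
\end{equation}
For $0<m\le1$ we have $\varphi(m)=\int_m^1\frac{1-s}{s}\,ds\ge(1-m)^2/2$.
So $\sum_k(1-m_k)^2\le2A$, and by Cauchy--Schwarz the sum
in~\eqref{eq:prod1} is at most $\sqrt{2An}$.

\textit{Flow.} Put $h=q(t)-q^*$ and $m=m(q(t))$.
Lemma~\ref{lem:entropy} gives $\int_0^\infty(1-m)^2/m\,dt\le A$.
By Lemma~\ref{lem:cov} and $m\le1$,
\[
\frac12\frac d{dt}\|h\|_*^2=\langle h,\T q-q^*\rangle_*-\|h\|_*^2
\le\Bigl(-\lam+\frac1m-1\Bigr)\|h\|_*^2 .
\]
As $1/m-1=(1-m)^2/m+(1-m)$, Gronwall's inequality gives
\begin{equation}\label{eq:prod2}
\|q(t)-q^*\|_*\le e^{-\lam t}
\exp\Bigl(A+\int_0^t(1-m)\,ds\Bigr)\|q_0-q^*\|_* .
\end{equation}
Since $\int_0^\infty(1-m)^2\,ds\le A$, the integral is at most $\sqrt{At}$.
\end{proof}

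\subsection{The Two-Stage Statement}

The case $q_0=q^*$ is trivial, and we exclude it.

\begin{corollary}[Wang's theorem with explicit constants]\label{cor:wang}
In the setting of Theorem~\ref{thm:main}, fix any $\rho>0$ and put
\begin{gather*}
C(q_0)=\exp\Bigl(1+\frac{H(q_0)}{\qmin}+\frac{6A}{\lam}\Bigr)
\|q_0-q^*\|_*^2,\qquad C_0=\frac{e}{\sqrt{\qmin}},\\
\eta=\min\Bigl\{\rho^2,\frac{\lam\pmin}{3}\Bigr\},\qquad
T_*=\frac1{\lam}\max\Bigl\{0,\log\frac{C(q_0)}{\eta}\Bigr\}.
\end{gather*}
\begin{enumerate}[label=(\Alph*)]
\item \textup{(Iteration)} For all $n\ge0$,
$\KL(q^*\|q_n)\le C(q_0)(1-3\lam/4)^{2n}$. Thus~\eqref{eq:W1}
and~\eqref{eq:W3} hold with $N_*=0$. Moreover $\|q_n-q^*\|_1\le\rho$ for
all $n\ge T_*$.
\item \textup{(Flow)} For all $t\ge T_*$, inequality~\eqref{eq:W2} holds
and $\|\T q(t)-q(t)\|_1\le\|q(t)-q^*\|_1\le\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
\textit{Step 1 (Rates).} For $s\ge0$ we have
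$\sqrt{2As}\le\lam s/4+2A/\lam$. Also $A\le A/\lam$ and
$(1-\lam)e^{\lam/4}\le(1-\lam)/(1-\lam/4)\le1-3\lam/4$.
So Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:rates}
\frac{\|q_n-q^*\|_*}{\|q_0-q^*\|_*}\le e^{3A/\lam}(1-3\lam/4)^n,
\qquad
\frac{\|q(t)-q^*\|_*}{\|q_0-q^*\|_*}\le e^{3A/\lam}e^{-\lam t/2}.
\end{equation}

\textit{Step 2 (Divergence and residual).} For any $q\in\Int$ we have
$\varphi(u)\le(u-1)^2/u$ and $\log(1/u)\le1+\varphi(u)\le1+H(q)/\qmin$
pointwise. Hence
\begin{equation}\label{eq:KLnorm}
H(q)\le e^{1+H(q)/\qmin}\,\|q-q^*\|_*^2 .
\end{equation}
Also, by~\eqref{eq:BA},
\[
\|\T q-q\|_1\le\E\bigl[u\,|1/z-1|\bigr]=\E|1-z|\le\E|1-u|=\|q-q^*\|_1 .
\]

\textit{Step 3 (Substitution).} By Lemma~\ref{lem:entropy}, $H\le H(q_0)$
along both dynamics. By~\eqref{eq:norms}, \eqref{eq:rates}
and~\eqref{eq:KLnorm}, both $H(q)$ and $\|q-q^*\|_1^2$ are therefore at
most $C(q_0)(1-3\lam/4)^{2n}\le C(q_0)e^{-\lam n}$ at $q=q_n$, and at
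most $C(q_0)e^{-\lam t}$ at $q=q(t)$. These bounds are at most $\eta$
from time $T_*$ on. Since $\F(q_0)\ge\F(q^*)$, the value $N_*=0$
satisfies~\eqref{eq:W3}. This proves everything except~\eqref{eq:W2}.
For that, apply~\eqref{eq:rates} to the flow started at $q(T_*)$, whose
value of $A$ is at most $\eta/\pmin\le\lam/3$, and use~\eqref{eq:norms}.
\end{proof}

\begin{remark}[Scope]
Finite alphabets are the setting of~\cite[Sec.~II]{Wang2026}, in which
the theorem is formulated. The separate statements of that paper about
Gaussian sources are neither used nor claimed here.
\end{remark}

\section{KL Convergence Factor and Entry Time}
\label{sec:KL}

The proof of the theorem is complete. This section removes the losses
$3/4$ and $1/2$ from the rates, and then shows why the entry time has to
involve $H(q_0)$.

\subsection{The Factor \texorpdfstring{$(1-\lam)^2$}{(1-lambda)2}}

\begin{corollary}[The linearised rate holds globally]\label{cor:sharp}
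In the setting of Theorem~\ref{thm:main}, put
$B=A+2e^{3A/\lam}\|q_0-q^*\|_*/(\lam\sqrt{\qmin})$. For all $n,t\ge0$,
\[
\|q_n-q^*\|_*\le e^B(1-\lam)^n\|q_0-q^*\|_*,\qquad
\|q(t)-q^*\|_*\le e^Be^{-\lam t}\|q_0-q^*\|_* .
\]
Consequently $H(q_n)=O((1-\lam)^{2n})$ and $H(q(t))=O(e^{-2\lam t})$.
\end{corollary}

\begin{proof}
Each $z(x)$ is an average of $u$, so
$1-m(q)\le\max_y|1-u(y)|\le\|q-q^*\|_*/\sqrt{\qmin}$.
By~\eqref{eq:rates}, the sum in~\eqref{eq:prod1} and the integral
in~\eqref{eq:prod2} are then at most $B-A$. The last assertion follows
from~\eqref{eq:KLnorm}.
\end{proof}

\subsection{A Lower Bound on the Entry Time}

Since $\|q_0-q^*\|_*^2\le1/\qmin$, the time $T_*$ of
Corollary~\ref{cor:wang} is $O(1+H(q_0))$ when $p,d,\beta,\rho$ are
fixed. For the iteration this order cannot be lowered. Put
$R=e^{\beta(\max d-\min d)}$. Then $R>1$, because a constant distortion
gives $\lam=0$.

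\begin{proposition}[Slow escape from a vertex]\label{prop:entry}
Under Assumption~\ref{ass}, $\F(q)-\F(q^*)\le\log R$ for all $q\in\Int$.
However, there are $q_0\in\Int$ with $H(q_0)$ arbitrarily large such
that, for $0<\rho<1$,
\[
\|q_n-q^*\|_1\le\rho\quad\Longrightarrow\quad
n\ge\frac{H(q_0)+\log(1-\rho)}{\log R}.
\]
\end{proposition}

\begin{proof}
We always have $z\ge1/R$. This gives the first claim and,
by~\eqref{eq:BA}, $u^+\le Ru$. Choose $y_0$ with $q^*(y_0)\le1/2$ and let
$q_0=(1-\delta)\mathbf 1_{\{y_0\}}+\delta q^*$ with $0<\delta<1$. Then
$H(q_0)\le\log(1/\delta)$, and $H(q_0)\to\infty$ as $\delta\to0$.
For $y\ne y_0$ we have $q_n(y)\le\delta R^nq^*(y)$. So, as long as
$\delta R^n\le1$,
\[
\|q_n-q^*\|_1\ge2\sum_{y\ne y_0}\bigl(q^*(y)-q_n(y)\bigr)\ge1-\delta R^n .
\]
Thus $\|q_n-q^*\|_1\le\rho$ forces $\delta R^n\ge1-\rho$.
\end{proof}

\begin{remark}[The two readings of~\eqref{eq:W3}]
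As a bound on the index from which~\eqref{eq:W1} holds, \eqref{eq:W3} is
true by Corollary~\ref{cor:wang}. As a bound on the time of entry into a
ball of radius $\rho<1$, which is how~\cite[App.~A]{Wang2026} derives it,
it is false: its right-hand side is bounded in $q_0$, and by
Proposition~\ref{prop:entry} the entry time is not. The step that fails
infers closeness to $q^*$ from a small residual $\|\T q-q\|_1$. The
residual is also small near every vertex of the simplex.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

On finite alphabets, global exponential convergence of BA dynamics to an
interior fixed point with $\lam>0$ follows from two elementary
inequalities. The covariance identity~\eqref{eq:cov} gives the factor
$1-\lam$ at every interior point, up to a loss $1/m(q)$. The classical
entropy inequality bounds the accumulated loss. The same two
inequalities treat the iteration and the flow, and the constants involve
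only $\lam$, $\pmin$, $\qmin$ and the initial distance and divergence
from $q^*$.

\appendix[The Local Identities]

The other four headline results of~\cite{Wang2026} are direct
computations. We record them in the present notation for completeness
and claim no novelty for them.

\subsection*{The $\chi^2$-Dissipation Identity}

Put $w=\E[1/z\,|\,Y]$. Along the flow, $\dot u=u(w-1)$,
$\dot z=\E[\dot u|X]$ and $\E\dot u=0$. Hence
\[
\frac{d\F}{dt}=-\E\frac{\dot z}{z}=-\E[\dot u\,w]=-\E[u(w-1)^2]
=-\chi^2(\T q\|q).
\]

\subsection*{The Threefold Identity}

By definition, $\G h$ is the Gram matrix $\E_p[K^*_X\otimes K^*_X]$
applied to $f=h/q^*$. For $q=q^*+h$ put $g=\E[f|X]$, so that $u=1+f$,
$z=1+g$ and $\G h=q^*\,\E[g|Y]$. Expanding~\eqref{eq:BA}, $\E\varphi(z)$
and $\E\varphi(u)$ as $h\to0$ gives
\begin{align}
\T q-q^*&=(I-\G)h+O(\|h\|_*^2),\label{eq:a1}\\
\F(q)-\F(q^*)&=\tfrac12\langle h,\G h\rangle_*+O(\|h\|_*^3),\label{eq:a2}\\
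H(q)&=\tfrac12\|h\|_*^2+O(\|h\|_*^3).\label{eq:a3}
\end{align}
So $-\G$ is the linearisation of the flow and $\G$ is the Hessian of $\F$.

\subsection*{Spectral Dissipation}

The functional $\mathcal L(q)=\sum_xp(x)\KL(K^*_x\|K_q(x,\cdot))$ equals
$\E\log(z/u)=H(q)-\F(q)+\F(q^*)$. By~\eqref{eq:a2} and~\eqref{eq:a3},
its quadratic part is $\frac12\langle h,(I-\G)h\rangle_*$. Let $c_i$ be
the coordinates of $h$ in an orthonormal eigenbasis of $\G$, with
eigenvalues $\lambda_i$. By~\eqref{eq:a1}, one step changes $\mathcal L$,
to second order, by
\[
\tfrac12\sum_ic_i^2\bigl((1-\lambda_i)^3-(1-\lambda_i)\bigr)
=\sum_ic_i^2\bigl(-\lambda_i+\tfrac32\lambda_i^2-\tfrac12\lambda_i^3\bigr).
\]

\subsection*{The Local KL Factor}

Lemma~\ref{lem:cov}, \eqref{eq:a3} and $m(q)=1+O(\|h\|_*)$ give
\[
H(\T q)\le(1-\lam)^2H(q)+O(\|h\|_*^3).
\]
By~\eqref{eq:a1}, equality holds up to the same error when $\G h=\lam h$.

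\end{document}
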